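# Certifying a design for sparse regression is hard for every gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of checking that a design matrix with $p$ columns is regular enough for sparse regression. Assume the randomized exponential time hypothesis. We prove that, for every constant $g$, no polynomial-time algorithm distinguishes a matrix in which some $s$ columns sum to zero from a matrix whose restricted isometry constant of order $gs$ is at most $1/g$. Hence no condition lying between near isometry and identifiability can be checked efficiently. This covers the restricted isometry, restricted eigenvalue, compatibility and null space conditions. When the exact linear dependence is relaxed to a sparse eigenvalue at most $1/g$, we obtain the gap $g=2^{(\log p)^\alpha}$ for every $\alpha<1/2$. Worst-case hardness for arbitrary constant gaps was previously known under the small-set expansion hypothesis, and only in the relaxed form. The same superconstant gap holds for sparse principal component analysis.

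## 1 Introduction

Guarantees for the Lasso, basis pursuit and related selection procedures rest on conditions imposed on the design matrix. The strongest in common use is the *restricted isometry property* (RIP) of Candès and Tao (2005), which says that every small set of columns is nearly orthonormal. Weaker ones include the *restricted eigenvalue condition* (Bickel et al., 2009) and the *compatibility condition* (van de Geer and Bühlmann, 2009). All of them imply that sparse coefficient vectors are identifiable. Since the design is observed, one would like to check such a condition before relying on it. Efficient sufficient tests exist (d'Aspremont and El Ghaoui, 2011; Juditsky and Nemirovski, 2011), but they reject many good designs.

Exact verification is NP-hard (Bandeira et al., 2013; Tillmann and Pfetsch, 2014; Dobriban and Fan, 2016). This leaves room for a test that accepts every excellent design and rejects every useless one. Natarajan and Wu (2014) ruled out such a test under the small-set expansion hypothesis. For any constants $\delta$ and $C$, they showed that it is hard to distinguish RIP of order $s$ with constant $\delta$ from failure of RIP of order $s/C$ with constant $1-\delta$. Weed (2018) proved NP-hardness without that hypothesis, but only for a gap slightly above one. Other lower bounds rely on average-case conjectures or concern restricted classes of algorithms (Koiran and Zouzias, 2014; Wang et al., 2016; Ding et al., 2021; Tang et al., 2026). Recent inapproximability results for the sparsest vector and the distortion of a subspace (Bhattiprolu et al., 2025; Bhattiprolu, 2026) concern the kernel of a design, and do not by themselves make the design a near isometry. It has remained open whether hardness for arbitrary gaps follows from the hardness of satisfiability.

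We answer this question under the *exponential time hypothesis* (ETH). Our first result gives every constant gap, with a bad design that is exactly singular on $s$ columns (Theorem 1). It therefore applies at once to all conditions between near isometry and identifiability (Corollary 1). A reduction through graph Laplacians cannot give this, because the kernel of a Laplacian is read off from the connected components. We use instead a stability version of the uncertainty principle over a finite field.

Our second result allows the bad design to be only nearly singular, and raises the gap to $2^{(\log p)^\alpha}$ for any $\alpha<1/2$ (Theorem 2). The closest earlier work is on the hardness of the best separable state problem and the $2\to4$ norm (Harrow and Montanaro, 2013; Barak et al., 2012). A gap in that norm concerns large sparse eigenvalues, whereas regression depends on small ones. We pass between the two by an entropy argument.

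Theorem 2 also shows that sparse principal component analysis cannot be approximated within the same factor (Corollary 3). Chan et al. (2016) proved NP-hardness for some constant factor, and hardness for all constant factors under the small-set expansion hypothesis.

Section 2 defines the conditions and the certification problem. Section 3 states three auxiliary results, and Section 4 contains the main theorems. Consequences are drawn in Section 5 and limitations are discussed in Section 6. Proofs of the propositions and theorems are collected in the Appendix.

## 2 Certification problem

In this section we recall the regularity conditions and then describe the two classes of designs that a test should separate.

### 2.1 Regularity conditions

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell_2$ and $\ell_1$ norms, $v_J$ for the restriction of $v$ to $J$, and $1_J$ for the indicator of $J$. A vector is *$m$-sparse* if it has at most $m$ nonzero coordinates. For a matrix $X$ with $p$ columns, let
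$$
\delta(m)=\max_v\big|\|Xv\|^2-1\big|,\qquad \phi(m)=\min_v\|Xv\|^2,
$$
where $v$ ranges over $m$-sparse unit vectors. These are the *restricted isometry constant* and the *minimal sparse eigenvalue*. The *restricted eigenvalue* is
$$
\kappa(s,c)=\min\Big\{\frac{\|Xv\|}{\|v_J\|}:\ |J|\le s,\ v\ne0,\ \|v_{J^c}\|_1\le c\|v_J\|_1\Big\}.
$$
Clearly $\kappa^2(s,c)\le\phi(s)$. Replacing $\|v_J\|$ by $\|v_J\|_1/|J|^{1/2}$ gives the *compatibility constant*, which is at least $\kappa(s,c)$. The inequality $\kappa(s,1)>0$ is the *null space property*. It holds exactly when basis pursuit recovers every $s$-sparse vector from noiseless data.

### 2.2 Regular and singular designs

For $g>1$, we call the pair $(X,s)$

- *$g$-regular* if $\delta(gs)\le1/g$;
- *$g$-degenerate* if $\phi(s)\le1/g$;
- *singular* if some $s$ distinct columns of $X$ sum to zero.

A singular pair is $g$-degenerate for every $g$. A regular pair satisfies all the conditions of Section 2.1, by the following standard bound (cf. Bickel et al., 2009, Lemma 4.1).

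**Proposition 1.** *If $(X,s)$ is $g$-regular, $g\ge4$ and $s'\le gs/4$ is a positive integer, then*
$$
\kappa(s',c)\ge1-\frac1g-2c\Big(\frac{s'}{gs}\Big)^{1/2}.
$$

All input matrices are rational. ETH states that, for some $c_0>0$, no deterministic algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$. *Randomized ETH* states the same for bounded-error randomized algorithms. By the sparsification lemma, it suffices to consider formulas with $O(\nu)$ clauses (Impagliazzo et al., 2001).

## 3 Sparse vectors, subspaces and matrices of rank one

We need to attach a sparse vector to each satisfying assignment without creating other sparse vectors of comparable quality. Sections 3.1 and 3.2 prepare an exact construction through subspaces of a finite vector space. Section 3.3 prepares an approximate one through matrices of rank one.

### 3.1 Near equality in the uncertainty principle

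Let $F$ be the field of prime order $q$, let $V$ be a coordinate space over $F$, and put $N=|V|$. A function $f:V\to\mathbf R$ is *homogeneous* if $f(\mu y)=f(y)$ for all $\mu\in F\setminus\{0\}$. Averaging over $\mu$ shows that its unitary Fourier transform is
$$
\hat f(\xi)=N^{-1/2}\sum_{y\in V}f(y)\,\frac{q\,1\{\xi\cdot y=0\}-1}{q-1}, \tag{1}
$$
which is real and homogeneous.

If $U$ is a subspace with $h$ elements, then $\hat 1_U=hN^{-1/2}1_{U^\perp}$. The two supports have sizes $h$ and $N/h$, which is the equality case of the uncertainty principle of Donoho and Stark (1989). We need a stable converse that determines the size of $U$ exactly.

**Proposition 2.** *For $C\ge1$ and $\varepsilon\in(0,1]$ there are $\eta\in(0,1)$ and $q_0$, depending only on $C$ and $\varepsilon$, with the following property. Let $q\ge q_0$ and let $h$ be a power of $q$. Suppose that a homogeneous $f$ and a set $S\subseteq V$ satisfy*
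$$
\|f\|\le1,\qquad \|f\|_1^2\le Ch,\qquad |S|\le CN/h,\qquad \|\hat f_S\|^2\ge\varepsilon .
$$
*Then $\langle f,1_U\rangle^2\ge\eta h$ for some subspace $U$ with $|U|=h$.*

The proof uses dependent random choice, as in Gowers (1998). Related inverse theorems appear in the testing of stabilizer states (Arunachalam and Dutt, 2025).

### 3.2 Subspaces that encode assignments

**Proposition 3.** *Fix an integer $k\ge10$, a number $\eta\in(0,1)$ and a prime $q>\max\{49k^3,(14k+25)/\eta\}$. A randomized algorithm maps any 3-CNF formula on $kd$ variables, where $k^3$ divides $d$, to*

- *a space $V$ over $F$ of dimension $2d+O_k(1)$;*
- *a power $h$ of $q$ that does not depend on $d$;*
- *a list of at most $2^d$ rational orthogonal projections $\Pi$ of $\mathbf R^V$.*

*Every $\Pi f$ is homogeneous and satisfies $\|\Pi f\|_1\le\|f\|_1$. For large $d$ the running time is $q^{O(d)}$, with an absolute constant in the exponent. Moreover:*

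*(i) If the formula is satisfiable, then $\Pi1_U=1_U$ for some listed $\Pi$ and some subspace $U$ with $|U|=h$.*

*(ii) If it is unsatisfiable, then with probability at least $0.99$ we have $\|\Pi1_U\|^2<\eta h$ for all listed $\Pi$ and all subspaces $U$ with $|U|=h$.*

The assignment is cut into $k$ blocks and represented by all their linear combinations, as in the clique reduction of Lin (2021). The difficulty is to exclude subspaces that represent no assignment. For this we use sums of squares of small integers, in the spirit of Behrend (1946), together with a rank test and a divisibility constraint on dimensions.

### 3.3 Matrices of rank one that encode assignments

Let $\|\cdot\|_F$ and $\|\cdot\|_{op}$ denote the Frobenius and operator norms.

**Proposition 4.** *A deterministic algorithm maps a 3-CNF formula with $\nu$ variables and $O(\nu)$ clauses, in time $\exp(\nu^{1/2+o(1)})$, to a rational linear operator $T$ on $\mathbf R^{D\times D}$ such that $\|Tw\|_F\le\|w\|_F$ for all $w$. Moreover:*

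*(i) If the formula is satisfiable, then $\|T(\xi\zeta^T)-\xi\zeta^T\|_F\le2e^{-\sqrt\nu}$ for some unit vectors $\xi,\zeta$, each proportional to the indicator of a set of at least $\nu$ coordinates.*

*(ii) If it is unsatisfiable, then $\|Tw\|_{op}^2\le\|w\|_F^2/20$ for all $w$.*

This is a real, rational version of known results on unentangled quantum proofs (Harrow and Montanaro, 2013). We include a short proof, which combines the uniformity test of Chen and Drucker (2010) with the birthday repetition of Aaronson et al. (2014).

## 4 Hardness of certification

We now state the two main results. In both, an algorithm receives an instance promised to belong to one of two classes and must say which.

### 4.1 Regular against singular designs

**Theorem 1.** *Assume randomized ETH and fix $g>1$. No randomized polynomial-time algorithm distinguishes $g$-regular pairs $(X,s)$ from singular pairs with success probability $2/3$. This holds even if all columns of $X$ have norm one and $s\le2\sqrt p$.*

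The design is built from blocks with Gram matrix
$$
\begin{pmatrix}I&-B^T\\-B&I\end{pmatrix},
$$
where $B$ applies a projection from Proposition 3 and then the Fourier transform. Such a block can fail to be a near isometry only if the image under $B$ of a sparse vector correlates with another sparse vector. Proposition 2 turns this correlation into a subspace, and Proposition 3 turns the subspace into a satisfying assignment.

Hardness persists for designs with few rows. Multiply $X$ on the left by a normalized random sign matrix with $O(g^3s\log p)$ rows. This preserves singularity. With high probability it turns a $g$-regular pair into a $(g/3)$-regular one, by the concentration and union bound argument of Baraniuk et al. (2008). The column norms are then only approximately one.

### 4.2 Regular against degenerate designs

**Theorem 2.** *Assume ETH. Fix $\alpha>0$ and $\beta\ge0$ with $2\alpha+\beta<1$, and put $g=2^{(\log p)^\alpha}$. No deterministic algorithm whose running time is $p^{O((\log p)^\beta)}$ times a polynomial in the input length solves either of the following problems.*

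*(i) Given $s$ and a symmetric $p\times p$ matrix $M$ with $0\preceq M\preceq I$, distinguish between the cases*

- *(a) $v^TMv\ge1-1/g$ for some $s$-sparse unit vector $v$;*
- *(b) $v^TMv\le1/g$ for all $gs$-sparse unit vectors $v$.*

*(ii) Given $(X,s)$ with $\|X\|_{op}\le1$, distinguish $g$-degenerate pairs from $g$-regular pairs.*

In part (ii) the upper RIP inequality always holds. The hardness thus lies entirely in the lower inequality, which is the one needed for estimation.

## 5 Consequences

The first corollary is immediate from Theorem 1.

**Corollary 1.** *Assume randomized ETH. Suppose that a property of pairs $(X,s)$ holds for all $g$-regular pairs, for some constant $g$, and fails for all singular pairs. Then it cannot be decided in randomized polynomial time.*

Fix an integer $t\ge1$, a number $c\ge1$ and a number $\theta\in(0,1)$. By Proposition 1, the corollary applies to each of the following:

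- the inequalities $\delta(ts)\le\theta$, $\phi(ts)\ge\theta$ and $\kappa(ts,c)\ge\theta$;
- the corresponding compatibility condition;
- the null space property of order $ts$;
- linear independence of every $ts$ columns.

It also shows that every efficiently checkable sufficient condition for identifiability rejects some $g$-regular designs, however large $g$ is.

**Corollary 2.** *Assume ETH, and fix $0<\alpha<1/2$, $c\ge1$ and $\theta\in(0,1)$. No polynomial-time algorithm approximates any of*
$$
\delta(s),\qquad \phi(s),\qquad \kappa(s,c),\qquad \max\{m\le p:\delta(m)\le\theta\}
$$
*within a factor $2^{(\log p)^\alpha}$.*

Indeed, for large $g$ each quantity differs by a factor at least $\sqrt g/2$ between $g$-regular and $g$-degenerate pairs. It remains to apply Theorem 2 (ii) with a slightly larger $\alpha$.

Sparse principal component analysis asks for an $s$-sparse unit vector maximizing $v^TMv$, where $M$ is a covariance matrix. Theorem 2 (i) gives the following in the same way.

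**Corollary 3.** *Assume ETH, fix $0<\alpha<1/2$ and put $g=2^{(\log p)^\alpha}$. No polynomial-time algorithm always finds a $gs$-sparse unit vector whose variance is at least $1/g$ times that of the best $s$-sparse unit vector.*

## 6 Concluding remarks

We have shown that the hardness of satisfiability rules out even very crude tests of the regularity of a design. For every constant gap the bad design can be exactly singular (Theorem 1). For nearly singular designs the gap can be $2^{(\log p)^\alpha}$ with any $\alpha<1/2$ (Theorem 2).

Both reductions take superpolynomial time, so we do not obtain NP-hardness. Whether arbitrary constant gaps are NP-hard remains open. We also do not know whether exact singularity can be combined with the gap of Theorem 2.

## Appendix A

### A.1 Proofs for Section 2

**Proof of Proposition 1.** Put $m=\lfloor gs\rfloor-s'\ge gs/2$. Let $|J|\le s'$ and $\|v_{J^c}\|_1\le c\|v_J\|_1$. Order $J^c$ by decreasing $|v_j|$ and cut it into consecutive sets $J_1,J_2,\dots$ of size $m$, the last possibly smaller. Then
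$$
\sum_{i\ge2}\|v_{J_i}\|\le m^{-1/2}\|v_{J^c}\|_1\le c(s'/m)^{1/2}\|v_J\|.
$$
Regularity on $J\cup J_1$ and on each later $J_i$ gives
$$
\|Xv\|\ge\big[(1-1/g)^{1/2}-(1+1/g)^{1/2}c(s'/m)^{1/2}\big]\|v_J\|,
$$
and the claim follows. ∎

### A.2 Proofs for Section 3

We use the Plünnecke–Ruzsa inequality in the following form (Tao and Vu, 2006, Section 6.5). If $Y$ is a finite subset of an abelian group and $|Y+Y|\le K|Y|$, then the $j$-fold sumset satisfies $|jY|\le K^j|Y|$. A *cone* is a subset of $V$ closed under multiplication by all scalars.

**Proof of Proposition 2.** Since $\|f\|^2\ge\varepsilon$, we may assume $\|f\|=1$, at the cost of replacing $C$ by $C/\varepsilon$ and multiplying $\eta$ by $\varepsilon$. Throughout, $q$ is large in terms of $C$ and $\varepsilon$.

The function $\sigma=\hat f^2$ is a probability distribution on $V$. Let $\rho(v)=\sum_yf(y)f(y+v)$. Fourier inversion and homogeneity give
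$$
\rho(v)=\frac{q\,\sigma(v^\perp)-1}{q-1},\qquad\text{so}\qquad \sigma(v^\perp)-\frac1{q-1}\le\rho(v)\le\sigma(v^\perp). \tag{2}
$$
Moreover,
$$
\sum_v|\rho(v)|\le\|f\|_1^2\le Ch,\qquad \sum_v\rho(v)^2=N\sum_\xi\sigma(\xi)^2\ge\frac{N\varepsilon^2}{|S|}\ge\frac{\varepsilon^2h}{C}. \tag{3}
$$
Put $a=\varepsilon^2/(2C^2)$ and $b=a^2/200$, and define the cones
$$
Y_0=\{v:\rho(v)\ge a\},\qquad W=\{v:\sigma(v^\perp)\ge b\}.
$$
By (2), $|\rho|<a$ outside $Y_0$. Those points contribute at most $aCh=\varepsilon^2h/(2C)$ to the second sum in (3). As $\rho\le1$, we obtain from (2) and (3)
$$
ah\le|Y_0|\le Ch/a,\qquad |W|\le2Ch/b .
$$

*A cone with small doubling.* Call an ordered pair $(v,w)$ *bad* if $\sigma(v^\perp\cap w^\perp)<b$. If a pair is not bad, then $v-w\in W$. Draw $\xi$ from $\sigma$ and let $Y_1=Y_0\cap\xi^\perp$. Then $\mathbf E|Y_1|^2\ge a^2|Y_0|^2$, while the expected number of bad pairs in $Y_1$ is at most $b|Y_0|^2$. So for some $\xi$,
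$$
|Y_1|^2-100\,\#\{\text{bad pairs in }Y_1\}\ge a^2|Y_0|^2/2 .
$$
Let $Y$ consist of those $v\in Y_1$ that form a bad pair with at most $|Y_1|/10$ elements of $Y_1$. Then $|Y|\ge0.9|Y_1|\ge a^2h/2$. The set $Y$ is a cone, since $0\in Y$ and badness depends on $v$ only through $v^\perp$.

For $v,v'\in Y$, at least $0.8|Y_1|$ elements $w$ satisfy both $v-w\in W$ and $v'-w\in W$. Each gives a different representation of $v-v'$ as a difference of two elements of $W$. Hence
$$
|Y+Y|=|Y-Y|\le\frac{|W|^2}{0.8|Y_1|}\le K|Y|,
$$
where $K$ depends only on $C$ and $\varepsilon$.

*The subspace.* Put $U=Y+Y$, and suppose that $z\in4Y\setminus U$. Since $U=Y-Y$ is a cone, the $q$ sets $Y+\mu z$, $\mu\in F$, are disjoint. They all lie in $5Y$, so $q\le K^5$, which is false for large $q$. Thus $U+U=U$, and $U$ is a subspace. Its size is a power of $q$ between $a^2h/2$ and $KCh/a$, and therefore equals $h$.

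*The correlation.* Let $f_U(y)=h^{-1}\sum_{u\in U}f(y+u)$. Since $Y\subseteq U$, (2) gives
$$
\|f_U\|^2=\frac1h\sum_{u\in U}\rho(u)\ge\frac{a^3}2-\frac1{q-1}.
$$
The function $f_U$ is homogeneous and constant on cosets of $U$. So its value at any $y\notin U$ is repeated at least $(q-1)h$ times, and
$$
\sum_{y\notin U}f_U(y)^2\le\frac{\|f_U\|_1^2}{(q-1)h}\le\frac C{q-1}.
$$
Consequently $\langle f,1_U\rangle^2/h=\sum_{y\in U}f_U(y)^2\ge a^3/4$ for large $q$. ∎

We now prepare the proof of Proposition 3. Write an assignment as a matrix $z\in\{0,1\}^{d\times k}$, whose columns $z_1,\dots,z_k$ we call *blocks*. Points of $F^k\times F^d$ are written $a=(\lambda,v)$. With $e_1,\dots,e_k$ the standard basis of $F^k$, let
$$
\Lambda=\{e_i:i\le k\}\cup\{e_i+2e_j+4e_l:i<j<l\}.
$$
Let $Z\subseteq F^{k+d}$ consist of

- all points $(e_i,z_i)$ with $z_i\in\{0,1\}^d$;
- all points $(e_i+2e_j+4e_l,\ z_i+2z_j+4z_l)$, $i<j<l$, such that $z_i,z_j,z_l\in\{0,1\}^d$ satisfy every clause whose variables lie in these three blocks.

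Partition $\{1,\dots,d\}$ into sets $I_t$ of size $k^3$. For a list $\Gamma=(\Gamma_t)$ of $k\times k$ matrices with entries in $\{0,\dots,k^3\}$, put
$$
A_\Gamma=\Big\{(\lambda,v):\ \sum_{i\in I_t}v_i^2=\lambda^T\Gamma_t\lambda\ \text{ in }F\text{ for all }t\Big\}.
$$
There are $(k^3+1)^{d/k}\le2^d$ such lists, because $k\ge10$.

**Lemma 1.** *The formula is satisfiable if and only if some $A_\Gamma$ contains a $k$-dimensional subspace $H$ with $|H\cap Z|\ge|\Lambda|$.*

**Proof.** If $z$ satisfies the formula, take $H=\{(\lambda,z\lambda):\lambda\in F^k\}$ and $\Gamma_t=z_{I_t}^Tz_{I_t}$, where $z_{I_t}$ consists of the rows of $z$ in $I_t$.

Conversely, let $H$ be as stated. If $(\lambda,v)$ and $(\lambda,v')$ lie in $H\cap Z$, then $(0,v-v')\in A_\Gamma$. Each integer $\sum_{i\in I_t}(v_i-v_i')^2$ is then divisible by $q$ and at most $49k^3<q$, so $v=v'$. Thus $H\cap Z$ has exactly one point over each $\lambda\in\Lambda$. The points $(e_i,z_i)$ among them span $H$. The point over $e_i+2e_j+4e_l$ therefore has second component $z_i+2z_j+4z_l$. By uniqueness of binary expansions, $z$ satisfies all clauses within any three blocks, and hence all clauses. ∎

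The set $Z$ is the common zero set of the following *generators*. For each coordinate $y_i$, take $\prod_{j=0}^7(y_i-j)$. Within $\{0,\dots,7\}^{k+d}$, the set $Z$ is described by polynomially many conditions, each involving $\lambda$ and at most three coordinates of $v$. For each condition, take the polynomial of degree at most $7$ in each of these variables that interpolates the indicator of its violation. All generators have degree at most $7k+21$.

Put $\Delta=14k+21<q$ and $D_0=\binom{k+\Delta}{k}$. Let $\Phi=(\Phi_1,\dots,\Phi_u)^T$ list all products of a generator and a monomial that have degree at most $\Delta$. For fixed $k$, the number $u$ is polynomial in $d$.

**Lemma 2.** *For every $k$-dimensional subspace $H\subseteq F^{k+d}$, the span of $\Phi(H)$ has dimension $D_0-|H\cap Z|$.*

**Proof.** Choose $k$ coordinates that parametrize $H$. The restrictions to $H$ of polynomials of degree at most $\Delta$ form a space $\mathcal P$ of dimension $D_0$. The dimension in question equals that of the subspace $\mathcal W\subseteq\mathcal P$ spanned by the restrictions of the $\Phi_i$.

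Let $\Omega\subseteq H$ be the grid on which the chosen coordinates lie in $\{0,\dots,7\}$. It contains $H\cap Z$. Division by the univariate generators shows that $\mathcal W$ contains every element of $\mathcal P$ that vanishes on $\Omega$.

Each $\omega\in\Omega$ has a Lagrange indicator of degree $7k$, so restriction maps $\mathcal P$ onto $F^\Omega$. If $\omega\notin Z$, some generator is nonzero at $\omega$. Its product with this indicator has degree at most $\Delta$, and so lies in $\mathcal W$. Hence $\mathcal W$ consists exactly of the elements of $\mathcal P$ vanishing on $H\cap Z$, and its codimension is $|H\cap Z|$. ∎

Let $L$ be the extension of $F$ of degree $k+1$, and put
$$
k'=k(D_0-|\Lambda|),\qquad n=k'+k+\Big\lceil\frac{k+d}{k+1}\Big\rceil+1 .
$$
Choose an $L$-linear map $R:L^{u\times k}\to L^n$ uniformly at random. For $a\in F^{k+d}$, define
$$
G(a)=\mathrm{span}_L\{R(\Phi(\mu a)x^T):\ \mu\in F,\ x\in L^k\},
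$$
and let $G(H)=\sum_{a\in H}G(a)$.

**Lemma 3.** *Every $k$-dimensional $H$ with $|H\cap Z|\ge|\Lambda|$ has $\dim_LG(H)\le k'$. With probability at least $0.99$, every other $k$-dimensional $H$ has $\dim_LG(H)>k'$.*

**Proof.** By Lemma 2, $G(H)$ is the image under $R$ of a space of dimension $k(D_0-|H\cap Z|)$ over $L$. This proves the first claim.

If $|H\cap Z|<|\Lambda|$, fix a subspace of that space of dimension $k'+k$. For its image to have dimension at most $k'$, the map $R$ must annihilate one of its $k$-dimensional subspaces. This has probability at most
$$
|L|^{k(k'+k)}|L|^{-kn}\le|L|^{-k}q^{-k(k+d)}.
$$
There are at most $q^{k(k+d)}$ choices of $H$, and $|L|^{-k}<0.01$. ∎

**Proof of Proposition 3.** Let $V=F^{k+d}\times L^n$, viewed as a space over $F$, and let $h=q^{k+(k+1)k'}$. Define the *class* of $(a,b)\in V$ as
$$
\{(\mu a,\ \theta b+w):\ \mu\in F\setminus\{0\},\ \theta\in L\setminus\{0\},\ w\in G(a)\}. \tag{4}
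$$
Since $G(\mu a)=G(a)$ for $\mu\ne0$, the classes partition $V$. Each is an orbit of a group of affine maps, so a uniform choice of $(\mu,\theta,w)$ gives a uniform point of the class.

For each $\Gamma$, the set $A_\Gamma\times L^n$ is a union of classes. Let $\Pi_\Gamma$ average a function over each class in this set, and set it to zero elsewhere. This is a rational orthogonal projection, it does not increase the $\ell_1$ norm, and its range consists of homogeneous functions. The claims on dimension and running time follow from the construction.

*Proof of (i).* Take $H$ and $\Gamma$ from Lemma 1. By Lemma 3, some $L$-subspace $H'\subseteq L^n$ of dimension $k'$ contains $G(H)$. Then $U=H\times H'$ has $h$ elements and is a union of classes in $A_\Gamma\times L^n$. So $\Pi_\Gamma1_U=1_U$.

*Proof of (ii).* Assume the event of Lemma 3. Suppose that $|U|=h$ and $\|\Pi_\Gamma1_U\|^2\ge\eta h$. We show that the formula is satisfiable.

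Call $(a,b)\in U$ *good* if $a\in A_\Gamma$ and $(\mu a,\theta b+w)\in U$ for all $(\mu,\theta,w)\in F\times L\times G(a)$. The triples for which this inclusion holds form an $F$-subspace. If the subspace is proper, it contains at most a fraction $q^{-1}(1-q^{-1})^{-2}\le4/q$ of the triples in (4). Thus $\Pi_\Gamma1_U\le4/q$ at every point of $U$ that is not good. Since
$$
\|\Pi_\Gamma1_U\|^2=\sum_{y\in U}(\Pi_\Gamma1_U)(y),
$$
the fraction of good points is at least $\eta-4/q>\Delta/q$.

The points $(a,b)\in U$ with $\{0\}\times Lb\subseteq U$ form an $F$-subspace. It contains the good points, so its density in $U$ exceeds $1/q$, and it equals $U$. Hence $U=U_1\times U_2$, where $U_2$ is a subspace over $L$.

For more than a fraction $\Delta/q$ of the points $a\in U_1$, we have
$$
a\in A_\Gamma,\qquad R(\Phi(a)x^T)\in U_2\quad\text{for all }x\in L^k .
$$
These conditions are polynomial equations in $a$ over $F$ of degree at most $\Delta$. By the Schwartz–Zippel lemma, they hold on all of $U_1$. Therefore $U_1\subseteq A_\Gamma$ and $G(U_1)\subseteq U_2$.

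Finally,
$$
\dim_FU_1+(k+1)\dim_LU_2=k+(k+1)k' .
$$
So $\dim_FU_1\equiv k\pmod{k+1}$, which forces $\dim_FU_1\ge k$ and $\dim_LU_2\le k'$. Any $k$-dimensional $H\subseteq U_1$ then has $\dim_LG(H)\le k'$. By Lemmas 3 and 1, the formula is satisfiable. ∎

**Proof of Proposition 4.** We use the following theorem of Moshkovitz and Raz (2010). A 3-CNF formula with $O(\nu)$ clauses can be mapped in polynomial time to a bipartite multigraph with $m=\nu^{1+o(1)}$ edges, an alphabet $\{1,\dots,b\}$ of constant size, and a constraint on the two labels of each edge. If the formula is satisfiable, some labeling of the vertices satisfies all edges. Otherwise, no labeling satisfies more than a fraction $1/40$ of them.

Let $E$ be the edge set. By repeating all edges equally often, assume $m\ge\nu$. Put $\ell=\lceil40\sqrt m\rceil$, $n=2b\ell$ and $\mathcal H=\mathbf R^{E\times\{1,\dots,b\}}$. Let $\mathcal H_0\subseteq\mathcal H$ be the constant functions, and let
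$$
\mathcal H_1=\Big\{f:\sum_cf(e,c)=0\text{ for every }e\Big\}.
$$
For $J\subseteq\{1,\dots,n\}$, let $\mathcal H_J\subseteq\mathcal H^{\otimes n}$ have factors $\mathcal H_0$ at the positions in $J$ and $\mathcal H_1$ elsewhere. Let $P$ be the orthogonal projection onto $\bigoplus_{|J|\ge\ell}\mathcal H_J$.

The space $\mathcal H^{\otimes n}$ has dimension $D=(mb)^n=\exp(\nu^{1/2+o(1)})$. Its coordinates are tuples $(e_i,c_i)_{i\le n}$. Call two tuples $(e_i,c_i)$ and $(e_j',c_j')$ *compatible* if, for all $i,j$, the labels $(c_i,c_j')$ satisfy every edge joining the left end of $e_i$ to the right end of $e_j'$. For a $D\times D$ matrix $w$, let $Q(w)$ be obtained by setting the entries at incompatible pairs to zero. Define
$$
Tw=P\,Q(w)\,P .
$$
This operator is rational and does not increase the Frobenius norm.

*Proof of (i).* Fix a satisfying labeling. Let $\psi(e,c)=m^{-1/2}$ if $c$ is the label of the left end of $e$, and $\psi(e,c)=0$ otherwise. Put $\xi=\psi^{\otimes n}$, and define $\zeta$ likewise from the right ends. Both are supported on $m^n\ge\nu$ coordinates, and $Q(\xi\zeta^T)=\xi\zeta^T$.

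The vector $\psi$ lies in $\mathcal H_0\oplus\mathcal H_1$, and its component in $\mathcal H_0$ has squared norm $1/b$. By the Chernoff bound,
$$
1-\|P\xi\|^2=\mathbf P\big(\mathrm{Bin}(n,1/b)<\ell\big)\le e^{-\ell/4},
$$
and the same holds for $\zeta$. Hence $\|T(\xi\zeta^T)-\xi\zeta^T\|_F^2\le2e^{-\ell/4}$, which implies (i).

*Proof of (ii).* For unit vectors $\xi,\zeta$ in the range of $P$, we have $\xi^T(Tw)\zeta=\langle Q(\xi\zeta^T),w\rangle$. It suffices to show that $\|Q(\xi\zeta^T)\|_F^2\le1/20$. The left side is the probability that independent tuples drawn from the distributions $\xi^2$ and $\zeta^2$ are compatible.

Write $\xi=\sum_J\xi_J$ with $\xi_J\in\mathcal H_J$. For fixed $e_1,\dots,e_n$, the $\xi_J$ are orthogonal as functions of the labels. So the law of $(e_1,\dots,e_n)$ is a mixture over $J$ of laws under which the edges in $J$ are independent and uniform. As $|J|\ge\ell$, a tuple from $\xi^2$ can be generated by a randomized procedure that receives $\ell$ independent uniform edges and includes them in its output. The same holds for $\zeta^2$.

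Compare the uniform law of the two inputs with the following *planted* law. Draw a uniform edge, with ends $x$ and $y$. Replace the first input at a random position by a uniform edge at $x$. Independently, replace the second input at a random position by a uniform edge at $y$. The labels returned for these two edges define randomized labelings, one depending only on $x$ and the other only on $y$. If the tuples are compatible, these labels satisfy the drawn edge. So under the planted law, compatibility has probability at most $1/40$.

Let $m_{xy}$ be the number of edges between $x$ and $y$. The density of the planted law with respect to the uniform one is
$$
\ell^{-2}\sum_{i,j\le\ell}\omega(x_i,y_j),\qquad \omega(x,y)=\frac{m\,m_{xy}}{\deg x\,\deg y},
$$
where $x_i$ and $y_j$ are the left and right ends of the respective input edges. Under the uniform law, $\omega$ has conditional mean one given either argument, so the summands are uncorrelated. Also
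$$
\mathbf E\,\omega^2=\sum_{x,y}\frac{m_{xy}^2}{\deg x\,\deg y}\le m .
$$
The total variation distance between the two laws is thus at most $\sqrt m/\ell\le1/40$, and (ii) follows. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 1.** Take $\eta$ and $q_0$ from Proposition 2 with $C=2g$ and $\varepsilon=g^{-2}$. Fix $k\ge10$, and let $q\ge q_0$ be the least prime allowed in Proposition 3. By Bertrand's postulate, $q=O_g(k^3)$.

Given a formula on $\nu$ variables, add fewer than $k^4$ unused variables so that there are $kd$ of them, with $k^3$ dividing $d$. Apply Proposition 3. For large $d$, the number $r=N/h^2$ is an integer. Put $s=2N/h$.

For each listed $\Pi$, define $B:\mathbf R^{V\times\{1,\dots,r\}}\to\mathbf R^V$ by
$$
Bv=\widehat{\Pi\bar v},\qquad\text{where}\qquad \bar v(y)=r^{-1/2}\sum_{i\le r}v(y,i).
$$
The matrix $B$ is rational by (1), since $(Nr)^{1/2}=N/h$. The map $v\mapsto\bar v$ is the adjoint of an isometry, so $B^TB$ is an orthogonal projection. Let
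$$
X_\Pi=\begin{pmatrix}-B&I\\ I-B^TB&0\end{pmatrix}.
$$
Then
$$
\|X_\Pi(v_1,v_2)\|^2=\|v_1\|^2+\|v_2\|^2-2\langle Bv_1,v_2\rangle . \tag{5}
$$
Let $X$ be block diagonal with blocks $X_\Pi$. By (5), its columns have norm one. Their number satisfies $N^2/h^2\le p\le2^{d+1}N^2$, so $s\le2\sqrt p$.

*Satisfiable formulas.* Take $\Pi$ and $U$ from Proposition 3 (i). Let $v_1=1_{U\times\{1,\dots,r\}}$ and $v_2=1_{U^\perp}$. Each has $N/h$ ones, and
$$
Bv_1=r^{1/2}\,\hat1_U=v_2 .
$$
By (5), the corresponding $s$ columns of $X$ sum to zero.

*Unsatisfiable formulas.* Assume the event of Proposition 3 (ii). Suppose that, for some $\Pi$, there are $gs$-sparse unit vectors $v_1,v_2$ with $|\langle Bv_1,v_2\rangle|\ge1/g$. The function $f=\Pi\bar v_1$ is homogeneous, and
$$
\|f\|\le1,\qquad \|f\|_1^2\le\|v_1\|_1^2/r\le gs/r=2gh .
$$
The support $S$ of $v_2$ satisfies $|S|\le2gN/h$ and $\|\hat f_S\|^2\ge g^{-2}$. Proposition 2 gives a subspace $U$ of size $h$ with
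$$
\eta h\le\langle f,1_U\rangle^2=\langle f,\Pi1_U\rangle^2\le\|\Pi1_U\|^2,
$$
a contradiction. Thus, for all $gs$-sparse $v_1$ and $v_2$,
$$
2|\langle Bv_1,v_2\rangle|\le\frac2g\|v_1\|\|v_2\|\le\frac{\|v_1\|^2+\|v_2\|^2}g .
$$
Summing (5) over the blocks shows that $(X,s)$ is $g$-regular.

*Running time.* The reduction takes time $q^{O(d)}$. A polynomial-time distinguisher would therefore decide 3-SAT, with bounded error, in time $2^{O(\nu(\log k)/k)}$ for large $\nu$. The constant in the exponent does not depend on $k$. A sufficiently large $k$ contradicts randomized ETH. ∎

The proof of Theorem 2 needs one more fact. Logarithms are natural.

**Lemma 4.** *There are absolute constants $t\ge4$ and $m_0$ with the following property. If $m\ge m_0$, the variables $x_1,\dots,x_m$ are $t$-wise independent uniform signs, and $S=m^{-1/2}\sum_ix_i$, then $\mathbf E\,S^2\log S^2\ge0.7$.*

**Proof.** Otherwise there is a sequence of counterexamples with $t,m\to\infty$. Along it, all moments of $S$ converge to those of a standard normal variable $S_\infty$, so $S$ converges in law to $S_\infty$. The bound $\mathbf ES^4\le3$ gives uniform integrability of $S^2\log S^2$. But
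$$
\mathbf E\,S_\infty^2\log S_\infty^2=\mathbf E\log\chi_3^2=2-\gamma_E-\log2>0.72,
$$
where $\gamma_E$ is Euler's constant. This is a contradiction. ∎

**Proof of Theorem 2.** Since $2\alpha+\beta<1$, there is $\gamma\in(0,1/2)$ with
$$
\alpha(1/2+\gamma)<\gamma,\qquad (1+\beta)(1/2+\gamma)<1. \tag{6}
$$
Given a formula with $\nu$ variables and $O(\nu)$ clauses, take $T$ from Proposition 4 and put $r=\lceil\nu^\gamma\rceil$. We assume that $\nu$ is large.

Construct a multiset $\mathcal G\subseteq\{-1,1\}^D$ of size $D^{O(t)}$ whose uniform distribution is $t$-wise independent, with $t$ from Lemma 4 (Alon et al., 1986). For a matrix $w$, let $f_w(x,y)=x^Twy$ on $\mathcal G^2$. Expectations below are uniform unless stated otherwise. We have $\mathbf Ef_w^2=\|w\|_F^2$, so the map $\Psi w=f_{Tw}/|\mathcal G|$ has Euclidean operator norm at most one. Define
$$
M=(\Psi\Psi^T)^{\otimes r},\qquad p=|\mathcal G|^{2r},\qquad s=\lfloor p/3.6^r\rfloor .
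$$
Then $0\preceq M\preceq I$ and $\log p\le\nu^{1/2+\gamma+o(1)}$. By (6), $g\le e^{r/2500}$.

*Unsatisfiable formulas.* Four-wise independence gives
$$
\mathbf Ef_w^4\le3\,\mathbf E\|w^Tx\|^4\le3\|w\|_F^4+6\|w\|_F^2\|w\|_{op}^2 .
$$
By Proposition 4 (ii), $\mathbf Ef_{Tw}^4\le3.3\|w\|_F^4$. The norm from $\ell_2$ to $L_4$ is submultiplicative under tensor products, by Minkowski's inequality. Hence, for every unit $w$ in the $r$-th tensor power, the function $f=p^{1/2}\Psi^{\otimes r}w$ satisfies $\mathbf Ef^4\le3.3^r$. For any set $J$ of at most $gs$ coordinates, the Cauchy–Schwarz inequality gives
$$
\|(\Psi^{\otimes r}w)_J\|^2=\mathbf Ef^21_J\le\Big(\frac{gs}p\,3.3^r\Big)^{1/2}\le\big(g\,(11/12)^r\big)^{1/2}\le\frac1g .
$$
As $v^TMv=\max_{\|w\|=1}\langle v,\Psi^{\otimes r}w\rangle^2$, case (b) holds.

*Satisfiable formulas.* Let $w_0=\xi\zeta^T$ be as in Proposition 4 (i), and put $W=f_{w_0}^2$. The function $f_{w_0}$ is a product of two independent sums covered by Lemma 4. Therefore
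$$
\mathbf EW=1,\qquad \mathbf EW^2\le9,\qquad \mathbf EW\log W\ge1.4 .
$$
We use the inequality $e^{-x}\le1-x+\frac12x^2\max(1,e^{-x})$. For $0<\theta\le1/2$, it yields
$$
\mathbf EW^{1-\theta}\le1-1.4\,\theta+\frac{\theta^2}2\,\mathbf E\big[\max(W,W^{1/2})\log^2W\big]\le e^{-1.4\theta+6\theta^2},
$$
because $\max(x,x^{1/2})\log^2x\le3+x^2$ for $x>0$.

Let $W_1,\dots,W_r$ be the copies of $W$ on the $r$ factors, and let $J=\{\prod_iW_i\ge3.6^r\}$. By Markov's inequality, $|J|\le s$. Put $f_0=(f_{w_0}/|\mathcal G|)^{\otimes r}$, which is a unit vector. Taking $\theta=1/120$ and using $\log3.6<1.3$, we obtain
$$
\|(f_0)_{J^c}\|^2=\mathbf E\Big[1_{J^c}\prod_iW_i\Big]\le3.6^{\theta r}\big(\mathbf EW^{1-\theta}\big)^r\le e^{-r/2400}.
$$
By telescoping, $\|\Psi^{\otimes r}w_0^{\otimes r}-f_0\|\le2re^{-\sqrt\nu}\le e^{-r/2400}$. So the $s$-sparse unit vector $v=(f_0)_J/\|(f_0)_J\|$ satisfies
$$
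v^TMv\ge\langle v,\Psi^{\otimes r}w_0^{\otimes r}\rangle^2\ge\big(1-2e^{-r/2400}\big)^2\ge1-\frac1g,
$$
and case (a) holds.

*Conclusion.* By (6), an algorithm for problem (i) would decide the formula in time $2^{o(\nu)}$, contrary to ETH.

For problem (ii), symmetric Gaussian elimination writes $I-M=\sum_ia_iu_iu_i^T$ in polynomial time, with rational vectors $u_i$ and rational $a_i\ge0$. A nonnegative rational $a/b=ab/b^2$ is a sum of polynomially many rational squares, obtained from the binary expansion of $ab$. This gives a rational $X$ with $X^TX=I-M$. The pair $(X,s)$ is $g$-degenerate in case (a) and $g$-regular in case (b). ∎
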